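# Transversality and Dimension of Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two smooth manifolds in an $n$-dimensional space can be transversal only if their dimensions add up to at least $n$. We ask whether this remains true for arbitrary closed sets, with transversality understood as in variational analysis. For Hausdorff dimension it does, even after both dimensions are rounded down: transversal sets of local dimensions $s$ and $t$ exist if and only if $\lfloor s\rfloor+\lfloor t\rfloor\ge n$. For topological dimension it fails: for every $n\ge3$ there are two transversal compact sets of dimension one. Super-regularity restores the topological inequality, while Clarke regularity at the common point does not.

**2020 Mathematics Subject Classification:** Primary 49J53. Secondary 28A78, 49L25, 54F45.

## 1 Introduction

Much of nonsmooth calculus, and of the local convergence theory of projection methods, rests on one hypothesis about closed sets $A,B$ in an $n$-dimensional Euclidean space $\mathbb E$. At a common point $\bar x$, their limiting normal cones should satisfy

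$$N_A(\bar x)\cap(-N_B(\bar x))=\{0\}.\tag{1}$$

Kruger, Luke and Thao [12] collected the equivalent forms of this condition and argued for calling it *transversality*, after the notion of differential geometry that it extends. They contrasted it with *elemental* regularity, which concerns each set separately.

The first thing one learns about transversal manifolds is that

$$\dim A+\dim B\ge n.\tag{2}$$

In particular, two smooth curves in $\mathbb R^3$ are never transversal. The purpose of this paper is to find out whether (1) implies (2) for general closed sets, and what elemental regularity has to do with the answer.

Work on nonsmooth transversality has concentrated on its metric and dual characterizations, on weaker variants and on algorithms; see Lewis, Luke and Malick [13], Kruger [11], and Thao, Bui, Cuong and Verhaegen [18]. Drusvyatskiy, Ioffe and Lewis [7] stress how little (1) restricts the local structure of either set. We have not found the dimension question raised in this literature. Standard results give (2) for semialgebraic sets, and in general an inequality that mixes Hausdorff and packing dimension. Section 2 recalls these facts and the tools that we use.

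Section 3 deals with a single set. Theorem 1 shows that null projections of a set force a maximum principle on its normal cone. This takes the place of the normal subspace, which need not exist.

Section 4 turns to collections. Theorem 2 proves (2) for an integer invariant that is bounded above by the Hausdorff dimension, and does so for any finite number of sets. For example, two closed sets of Hausdorff dimension $1.99$ in $\mathbb R^3$ are never transversal. Corollary 1 determines all possible pairs of Hausdorff dimensions. Theorem 3 gives (2) for topological dimension under elemental regularity.

Section 5 shows that some such assumption is needed. Theorem 4 produces, in every dimension $n\ge3$, two one-dimensional compact sets whose transversality constant is almost that of orthogonal complementary subspaces.

### 1.1 Notation and basic definitions

We write $P_A$ for the projector onto a closed set $A$. A vector $v$ is a *proximal normal* at $a\in A$ if $a\in P_A(a+\tau v)$ for some $\tau>0$. It is a *Fréchet normal* if $\langle v,x-a\rangle\le o(|x-a|)$ for $x\in A$. Limits of normals of either kind at points tending to $a$ form the *limiting normal cone* $N_A(a)$. The mapping $N_A$ has closed graph.

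Closed sets $A_1,\dots,A_m$ are *transversal* at a common point $\bar x$ if

$$v_j\in N_{A_j}(\bar x),\quad v_1+\dots+v_m=0\quad\Longrightarrow\quad v_1=\dots=v_m=0.$$

For two sets this is (1). Its primal form [12, Definition 6 and Theorem 2] implies that

$$0\in\operatorname{int}\big((A\cap U)-(B\cap U)\big)\quad\text{for every neighborhood $U$ of $\bar x$.}\tag{3}$$

The set $A$ is *Clarke regular* at $\bar x$ if every limiting normal at $\bar x$ is a Fréchet normal. It is *$(\varepsilon,\delta)$-regular* at $\bar x$ [3] if

$$\langle v,b-a\rangle\le\varepsilon|v|\,|b-a|\quad\text{for all }a,b\in A\cap\mathbb B_\delta(\bar x),\ v\in N_A(a).\tag{4}$$

The ball is open, so it makes no difference whether proximal or limiting normals are used here. The set is *super-regular* at $\bar x$ if for every $\varepsilon>0$ this holds with some $\delta>0$ [13, Proposition 4.4].

Hausdorff measure, Hausdorff dimension and topological (covering) dimension are denoted by $\mathcal H^k$, $\dim_H$ and $\dim_T$. Eigenvalues are counted with multiplicity. Piecewise affine maps are continuous and have finitely many pieces.

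## 2 Dimension notions and known results

### 2.1 Local dimensions

**Definition 1 (local dimensions and rank).** Let $A\subset\mathbb E$ be closed and $\bar x\in A$.

1. $\dim_H(A,\bar x)$ and $\dim_T(A,\bar x)$ are the infima of $\dim_H(A\cap U)$ and $\dim_T(A\cap U)$ over neighborhoods $U$ of $\bar x$.
2. A subspace $W\ne\{0\}$ is *negligible* for $A$ at $\bar x$ if $P_W(A\cap U)$ has Lebesgue measure zero in $W$ for some neighborhood $U$ of $\bar x$.
3. The *rank* $\operatorname{rk}(A,\bar x)$ is the least $k\in\{0,\dots,n\}$ such that the negligible subspaces of dimension $k+1$ are dense among all subspaces of that dimension. The condition is void for $k=n$.

If $k\ge1$ and $\mathcal H^k(A\cap U)=0$, then every $k$-dimensional subspace is negligible. Hence $k=\operatorname{rk}(A,\bar x)$ satisfies $\mathcal H^k(A\cap U)>0$ for all $U$, and

$$\operatorname{rk}(A,\bar x)\le\lfloor\dim_H(A,\bar x)\rfloor.\tag{5}$$

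### 2.2 Known estimates

If $A$ is semialgebraic, then $\bar x$ is a limit of points near which $A$ is a smooth manifold. Thus $N_A(\bar x)$ contains a subspace of codimension at most $\dim A$, and (2) follows from (1) by linear algebra.

For general sets, (3) and the product inequality [14, Theorem 8.10] give

$$n\le\dim_H(A\times B)\le\dim_HA+\dim_PB,$$

where $\dim_P$ is packing dimension. No rounding can be deduced from (3) alone. If $C$ is the middle-thirds Cantor set, then $A=B=C^3\subset\mathbb R^3$ satisfy (3) at the origin and have dimension $3\log_32<2$.

### 2.3 Tools

A symmetric operator $X$ on $\mathbb E$ *supports* a closed set $K$ if there are $v\in K$ and $w\in\mathbb E$ such that

$$\langle w,h\rangle+\tfrac12\langle Xh,h\rangle\ge o(|h|^2)\quad\text{as $h\to0$ with }v+h\in K.\tag{6}$$

In the language of [6], $(w,X)$ belongs to the second-order superjet at $v$ of the zero function on $K$.

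**Proposition 1 (cited results).**

(a) [5, Proposition 2.3.2 and Theorem 2.5.1] Let a Lipschitz function $g$ on a Euclidean space have a minimum at $0$, and let $Z$ be a null set containing its points of nondifferentiability. Then $0$ is in the convex hull of the limits of $\nabla g(y_j)$ along sequences $y_j\to0$, $y_j\notin Z$.

(b) [6, Theorem 3.2] Let $K_1,\dots,K_m\subset\mathbb E$ be closed and contain $0$. Let $H$ be a symmetric operator on $\mathbb E^m$ with $\langle Hv,v\rangle\ge0$ on $K_1\times\dots\times K_m$. Then there are operators $X_j$, each a limit of operators supporting $K_j$, such that
$$\operatorname{diag}(X_1,\dots,X_m)\le H+\tfrac12H^2.$$

(c) [16, Theorem 5.55] A set-valued mapping with closed graph from a closed set $A\subset\mathbb E$ to $\mathbb E$ is continuous relative to $A$ at a dense set of points of $A$.

(d) [9, Theorems VI 2 and III 2] A compact metric space has $\dim_T\le1$ if every continuous map from it to $\mathbb R^2$ is a uniform limit of continuous maps that omit $0$. The same conclusion holds if it is a countable union of closed subsets with $\dim_T\le1$.

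Part (b) is the Crandall–Ishii theorem on sums, applied to the zero functions on the sets $K_j$ with test function $\frac12\langle Hv,v\rangle$ and parameter $\frac12$.

## 3 Normal cones of individual sets

The linear algebra argument of Section 2.2 already breaks down in the plane.

**Example 1.** Let $\Sigma\subset\mathbb R^2$ be the Sierpiński gasket in an equilateral triangle with outer normals $\nu_1,\nu_2,\nu_3$. The bounded components of its complement are inverted triangles with inner normals $\nu_1,\nu_2,\nu_3$. Except at the three outer corners, a disc in the complement can touch $\Sigma$ only in the relative interior of a side of its component. At all other points, therefore, $N_\Sigma$ is the union of the three rays $\mathbb R_+\nu_j$. So $\Sigma$ has area zero, yet these normal cones contain no line, and $\Sigma$ is transversal to itself. △

The following property does hold in general.

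**Theorem 1 (normals to a set with null projections).** Let $A$ be closed, $\bar x\in A$ and $K=N_A(\bar x)$.

(i) If $W$ is negligible for $A$ at $\bar x$, then for every $v\in K$ and $\rho>0$,
$$0\in\operatorname{conv}\{h\in W:\ |h|=\rho,\ v+h\in K\}.$$

(ii) A limit of operators supporting $K$ has at most $\operatorname{rk}(A,\bar x)$ negative eigenvalues.

*Proof.* (i). Take an open neighborhood $U$ of $\bar x$ with $P_W(A\cap U)$ null. We first show that, for a proximal normal $v$ at a point $a\in A\cap U$,

$$0\in\operatorname{conv}\{h\in W:\ |h|=\rho,\ v+h\in N_A(a)\}.\tag{7}$$

Translate so that $a=0$. Since $v$ is proximal, there is $M$ with $M|x|^2-\langle v,x\rangle\ge|x|^2$ for all $x\in A$. For $y\in W$ put

$$g(y)=\min_{x\in A}\big\{M|x|^2-\langle v,x\rangle+\rho|y-P_Wx|\big\}.$$

The function $g$ is $\rho$-Lipschitz. The minimum is attained at some $x_y$, and

$$|x_y|^2\le g(y)\le\rho|y|.$$

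Thus $g$ has a minimum at $0$, and $x_y\to0$ as $y\to0$.

Let $Z$ be the union of $P_W(A\cap U)$ and the set where $g$ is not differentiable. It is null. For small $y\notin Z$ we have $x_y\in U$, and hence $y\ne P_Wx_y$. The expression in braces is therefore smooth in both variables near $(x_y,y)$.

With $x=x_y$ fixed, it majorizes $g$ and equals $g$ at $y$. This gives

$$\nabla g(y)=\rho\,\frac{y-P_Wx_y}{|y-P_Wx_y|}.$$

With $y$ fixed, it is minimized over $A$ at $x_y$. This gives

$$v+\nabla g(y)-2Mx_y\in N_A(x_y).$$

Consequently every limit $h$ of $\nabla g(y)$ as $y\to0$ outside $Z$ satisfies $|h|=\rho$ and $v+h\in N_A(0)$. Proposition 1(a) yields (7).

A general $v\in K$ is a limit of proximal normals $v_j$ at points $a_j\to\bar x$. By Carathéodory's theorem, (7) for $(a_j,v_j)$ is realized by a convex combination of $n+1$ vectors. Pass to a subsequence along which the vectors and weights converge. The closedness of the graph of $N_A$ gives (i).

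(ii). Let $k=\operatorname{rk}(A,\bar x)$. The operators with at most $k$ negative eigenvalues form a closed set, so it suffices to consider $X$ satisfying (6).

Suppose that $X$ has at least $k+1$ negative eigenvalues. The $(k+1)$-dimensional subspaces on which $X$ is negative definite form a nonempty open set. One of them, $W$, is therefore negligible. Choose $c>0$ with $\frac12\langle Xh,h\rangle\le-c|h|^2$ on $W$. Average (6) over a convex combination given by (i). The linear term cancels, leaving $-c\rho^2\ge o(\rho^2)$, which is false for small $\rho$. ∎

Under elemental regularity, much more can be said at most points.

**Proposition 2 (manifold points of regular sets).** Let a closed set $A$ be $(\varepsilon,\delta)$-regular at $\bar x$ with $\varepsilon<1/\sqrt n$. Near each point of a dense subset of $A\cap\mathbb B_\delta(\bar x)$, the set $A$ is the graph of a Lipschitz map over an open subset of a subspace.

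*Proof.* By Proposition 1(c), it suffices to consider a point $a\in A\cap\mathbb B_\delta(\bar x)$ at which $N_A$ is continuous relative to $A$. Let $D$ be the set of limits of $(b_j-a_j)/|b_j-a_j|$, where $a_j\ne b_j$ tend to $a$ in $A$. Then $D=-D$. By continuity, every $v\in N_A(a)$ is a limit of normals at these particular points $a_j$. So (4) gives

$$|\langle v,u\rangle|\le\varepsilon|v|\quad\text{for all }v\in N_A(a),\ u\in D.$$

Choose a maximal, possibly empty, orthonormal family $u_1,\dots,u_k$ in $D$, and let $W$ be its span. By maximality $D\cap W^\perp=\emptyset$. Hence $P_W$ is bi-Lipschitz on $A\cap U$ for some neighborhood $U$ of $a$.

If $v\in N_A(a)\cap W$, then $|v|^2=\sum_j\langle v,u_j\rangle^2\le n\varepsilon^2|v|^2$, so $v=0$. Thus $A$ and $a+W^\perp$ are transversal at $a$. By (3), $P_W(A\cap U)$ is a neighborhood of $P_Wa$ in $W$. The inverse of $P_W$ gives the required graph. ∎

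**Remark 1 (related results).** For sets of positive reach, structure results of this kind go back to Federer [8]. The use of a maximal family of directions as coordinates follows the strainer argument of Burago, Gromov and Perelman [4]. △

## 4 Dimension of transversal collections of sets

**Theorem 2 (the dimension inequality).** If closed sets $A_1,\dots,A_m\subset\mathbb E$ are transversal at $\bar x$, then

$$\sum_{j=1}^m\big(n-\operatorname{rk}(A_j,\bar x)\big)\le n.$$

In particular, if $A$ and $B$ are transversal at $\bar x$, there is an integer $k$ such that

$$\mathcal H^k(A\cap U)>0\quad\text{and}\quad\mathcal H^{n-k}(B\cap U)>0$$

for every neighborhood $U$ of $\bar x$.

*Proof.* Put $K_j=N_{A_j}(\bar x)$ and $S(v_1,\dots,v_m)=v_1+\dots+v_m$. By transversality, $S$ does not vanish on the compact set of unit vectors in the cone $K_1\times\dots\times K_m$. So there is $M$ with $M|Sv|^2\ge|v|^2$ on this cone.

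Apply Proposition 1(b) to $H=MS^*S-I$. For $v\in\ker S$ we have $Hv=-v$, and therefore

$$\sum_j\langle X_jv_j,v_j\rangle\le\langle Hv,v\rangle+\tfrac12|Hv|^2=-\tfrac12|v|^2.$$

Thus $\operatorname{diag}(X_1,\dots,X_m)$ has at least $\dim\ker S=(m-1)n$ negative eigenvalues. By Theorem 1(ii) it has at most $\sum_j\operatorname{rk}(A_j,\bar x)$. This proves the inequality.

For the last assertion take $k=\operatorname{rk}(A,\bar x)$ and use the observation preceding (5). ∎

**Corollary 1 (the possible Hausdorff dimensions).** Let $s,t\in[0,n]$. There are closed sets $A,B$, transversal at a point $\bar x$, with $\dim_H(A,\bar x)=s$ and $\dim_H(B,\bar x)=t$ if and only if

$$\lfloor s\rfloor+\lfloor t\rfloor\ge n.$$

*Proof.* Necessity follows from Theorem 2 and (5).

For sufficiency let $k=\lfloor s\rfloor$ and $l=\lfloor t\rfloor$. If $s=n$, take $A=\mathbb R^n$. Otherwise take $A=\mathbb R^k\times C\times\{0\}^{n-k-1}$. Here $C=\{0\}$ if $s=k$, and $C\ni0$ is a self-similar Cantor set of dimension $s-k$ if $s>k$. Define $B$ likewise, with the last $l$ coordinates free. Normals to $A$ vanish in the first $k$ coordinates and normals to $B$ in the last $l$. Since $k+l\ge n$, condition (1) holds at the origin. ∎

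**Remark 2 (origin of the argument).** That numbers of negative eigenvalues add under such sums is the real counterpart of Słodkowski's theorem on sums of $q$-plurisubharmonic functions [17]. Theorem 1 is what makes this principle applicable to normal cones. △

**Remark 3 (the borderline case).** Suppose that $A,B$ are transversal at $\bar x$, that $0<k<n$, and that $\mathcal H^k(A)$ and $\mathcal H^{n-k}(B)$ are finite. The ranks must then be $k$ and $n-k$. By the Besicovitch–Federer projection theorem [14, Theorem 18.1], neither set is purely unrectifiable, in its dimension, in any neighborhood of $\bar x$. △

**Remark 4 (the intersection).** The classical formula $\dim(A\cap B)=\dim A+\dim B-n$ fails in both directions for Hausdorff dimension. For $A=B=\Sigma$ in Example 1, the left side is larger. It is smaller for the planar cones $\{2|x_2|\le|x_1|\}$ and $\{2|x_1|\le|x_2|\}$, which are transversal at their only common point. △

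### 4.1 Special cases: regular sets and the plane

**Theorem 3 (the topological inequality).** Let $A$ and $B$ be closed and transversal at $\bar x$. Then

$$\dim_T(A,\bar x)+\dim_T(B,\bar x)\ge n$$

under each of the following conditions.

(i) Both sets are $(\varepsilon,\delta)$-regular at $\bar x$ with $\varepsilon<1/\sqrt n$. This includes super-regular sets.

(ii) One of the two local topological dimensions is zero.

(iii) $n\le2$.

*Proof.* *Condition (i).* Take an open neighborhood $U$ of $\bar x$ on which both local dimensions are attained. Since the normal cone mappings have closed graphs, we can shrink $U$ so that $N_A(a)\cap(-N_B(b))=\{0\}$ for all $a\in A\cap U$ and $b\in B\cap U$. By Proposition 2, choose such points near which $A$ and $B$ are Lipschitz graphs, of dimensions $k$ and $l$. The sets $A-a$ and $B-b$ are transversal at $0$, so $k+l\ge n$ by Corollary 1. Finally, $k\le\dim_T(A\cap U)$ and $l\le\dim_T(B\cap U)$.

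*Condition (ii).* If $\dim_T(A,\bar x)=0$, then $\bar x$ has arbitrarily small compact neighborhoods in $A$ that are open in $A$. Any vector $v$ is a Fréchet normal to $A$ at a maximizer of $\langle v,\cdot\rangle$ over such a neighborhood. Hence $N_A(\bar x)=\mathbb E$, and so $N_B(\bar x)=\{0\}$. This means that $\bar x\in\operatorname{int}B$.

*Condition (iii).* Either (ii) applies or both dimensions are at least one. ∎

## 5 Transversal sets of topological dimension one

By Theorem 3(ii) and (iii), the next result is the worst possible failure of (2).

**Theorem 4 (one-dimensional transversal sets).** Let $n\ge3$.

(i) For every $\alpha\in(0,1)$ there are compact sets $A,B\subset\mathbb R^n$ containing $0$, with $\dim_TA=\dim_TB=1$, such that
$$-\langle v,w\rangle\le\alpha\quad\text{for all unit vectors }v\in N_A(0),\ w\in N_B(0).$$
In particular, $A$ and $B$ are transversal at $0$.

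(ii) If $n$ is even, the sets can be chosen Clarke regular at $0$, with $N_A(0)$ and $N_B(0)$ orthogonal complementary subspaces.

We start from a flat cube of dimension about $n/2$ and modify it repeatedly. Each modification makes one more map to $\mathbb R^2$ approximable by a nonvanishing map, and changes slopes very little.

Throughout this section,

$$p=\lceil n/2\rceil,\qquad q=\lfloor n/2\rfloor,\qquad d=q-p+2.$$

Thus $d=2$ for even $n$ and $d=1$ for odd $n$. Points of $\mathbb R^n$ are written $a=(x,z)\in\mathbb R^p\times\mathbb R^q$, and we say that $a$ lies *over* $x$. Put $Q=[-1,1]^p$ and

$$C=\begin{cases}\mathbb R^p&\text{if }d=2,\\ \{(\xi_1,\xi')\in\mathbb R\times\mathbb R^{p-1}:|\xi'|\le\xi_1\}&\text{if }d=1.\end{cases}$$

**Definition 2 (lifting).** A compact set $A\subset Q\times\mathbb R^q$ has *lifting constant* $L$ if it has a point over every point of $Q$ and the following holds: for all $(x,z)\in A$ and $\hat x\in(x+C)\cap\operatorname{int}Q$, there is $(\hat x,\hat z)\in A$ with $|\hat z-z|\le L|\hat x-x|$.

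A *nonvertical polyhedron* is a finite union of convex polytopes on each of which $(x,z)\mapsto x$ is injective.

### 5.1 A model over the plane

**Lemma 1.** For $d\in\{1,2\}$ there is a mapping $T:\mathbb R^2\rightrightarrows\mathbb R^d$, with nonempty values in the closed unit ball, that has the following properties.

(a) The graph of $T$ is a finite union of graphs of affine maps over closed convex polyhedral sets, and $T(u)=\{0\}$ for $|u|\ge1$.

(b) For some $\ell$, we have $\operatorname{dist}(s,T(\hat u))\le\ell|\hat u-u|$ whenever $s\in T(u)$. For $d=1$ this is asserted only when $\hat u-u\in\mathbb R^2_+$.

(c) There is a continuous map $\psi:\operatorname{gph}T\to\mathbb R^2\setminus\{0\}$ with $|\psi(u,s)-u|\le2$.

*Proof.* *Case $d=1$.* Let $\Delta=\{u\in\mathbb R^2_+:u_1+u_2\le1\}$ and $b(u)=[1-u_1-u_2]_+$, where $[\cdot]_+$ is the positive part. Let $T(u)$ consist of the values of those of the following functions that are defined at $u$:

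$$\begin{aligned}f_0(u)&=0&&\text{on }-\mathbb R^2_+,\\ f_1(u)&=\min\{[u_2]_+,b(u)\}&&\text{on }\{u_1\ge0\},\\ f_2(u)&=-\min\{[u_1]_+,b(u)\}&&\text{on }\{u_2\ge0\}.\end{aligned}$$

Then $T=\{0\}$ outside $\Delta$. The functions $f_1,f_2$ are Lipschitz, and their domains are invariant under adding vectors of $\mathbb R^2_+$. A segment with direction in $\mathbb R^2_+$ can leave the domain of $f_0$ only at a point where $f_1$ or $f_2$ is defined and vanishes. This gives (b).

The graph of $T$ is the union of three closed sets: $(\mathbb R^2\setminus\operatorname{int}\Delta)\times\{0\}$ and the graphs of $f_1|_\Delta$ and $f_2|_\Delta$. For $j=1,2$, the zero set of $f_j|_\Delta$ consists of two sides of $\Delta$. Let $\pi_j$ be a retraction of $\Delta$ onto this arc. Define $\psi(u,s)$ on the three sets as $u$, $\pi_1(u)$ and $\pi_2(u)$, respectively.

Since $f_1\ge0\ge f_2$, the sets meet only where $s=0$, and there each applicable formula gives $u$. So $\psi$ is continuous and omits $\operatorname{int}\Delta$. Now translate and dilate the $u$-plane so that $0\in\operatorname{int}\Delta$ and $\Delta$ lies in the open unit disc. This gives (a) and (c).

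*Case $d=2$.* Let $S=[-\frac14,\frac14]^2$, and let $\gamma:\mathbb R/\mathbb Z\to\partial S$ be a piecewise affine homeomorphism. Take disjoint closed squares $H_1,H_2\subset\operatorname{int}S$. On each annulus $D_j=S\setminus\operatorname{int}H_j$ choose a piecewise affine map $f_j:D_j\to\mathbb R/\mathbb Z$ such that $\gamma\circ f_j$ is the identity on $\partial S$.

Let $\{j,k\}=\{1,2\}$, and let $e$ be a side of $H_k$. On the segment $e$, lift $f_k-f_j$ to a real-valued function. Extend the lift to a piecewise affine function $\beta_e:S\to\mathbb R$ that vanishes on $H_j\cup\partial S$. The four maps

$$\gamma\circ(f_j+\beta_e):D_j\to\partial S$$

form *family $j$*. Each equals the identity on $\partial S$, equals $\gamma\circ f_j$ on $\partial H_j$, and equals $\gamma\circ f_k$ on its side $e$.

Extend all eight maps beyond $S$ by one piecewise affine map with values in $S$ that is the identity on $\partial S$ and vanishes outside $2S$. Let $T(u)$ be the set of values of the maps defined at $u$. Then (a) holds.

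To prove (b), move along the segment from $u$ to $\hat u$, following a map that takes the value $s$ at $u$. A map of family $j$ can be followed until the segment enters $\operatorname{int}H_j$. At the entry point its value is that of $\gamma\circ f_j$. This is also the value of a map of family $k$, which we follow from there on. There are at most two such changes, and all the affine pieces have a common Lipschitz constant $\ell$. This gives (b).

Finally, put $\psi(u,s)=s$ for $u\in S$ and $\psi(u,s)=u$ otherwise. Since $T(u)\subset\partial S$ on $S$ and $T(u)=\{u\}$ on $\partial S$, property (c) holds. ∎

### 5.2 One step of the construction

**Lemma 2.** Let $A$ be a nonvertical polyhedron with lifting constant $L\le1$. Let $F:\mathbb R^n\to\mathbb R^2$ be a polynomial map, and let $\varepsilon>0$. Then there are

- a nonvertical polyhedron $A'$ with lifting constant $L+\varepsilon$, at Hausdorff distance at most $\varepsilon$ from $A$, and
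- a continuous map $F':A'\to\mathbb R^2\setminus\{0\}$ with $|F'-F|<2\varepsilon$ on $A'$.

*Proof.* *Step 1: replacing $F$.* Identify $\mathbb R^2$ with $\mathbb C$. Fix a cube containing $A$, and let $\Lambda$ bound $\|DF\|$ on it. Put

$$\eta=\frac{\varepsilon}{10(\Lambda+1)},\qquad\omega(x,z)=e^{-\mathrm i(\pi/4+x_1/\eta)},\qquad G_0=\varepsilon e^{-\mathrm i\pi/4}+\omega F.$$

Triangulate $A$. Interpolating $G_0$ on a fine regular triangulation of the cube gives a piecewise affine map $G$ with

$$|G-G_0|<\varepsilon/8,\qquad\operatorname{Lip}(G-G_0)\le1.$$

The image under $G$ of the $1$-skeleton of $A$ is a finite union of segments. After adding a small constant to $G$, we may assume that this image omits $0$. Choose $r\in(0,\varepsilon/4]$ with $|G|>r$ on the $1$-skeleton.

We claim that there is $\mu>0$ such that, for $a,\hat a\in A$ and $h=\hat a-a$ with first coordinate $h_1$,

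$$|h|\le\min\{\mu,2h_1\},\quad\min\{|G(a)|,|G(\hat a)|\}\le r\quad\Longrightarrow\quad G(\hat a)-G(a)\in\mathbb R^2_+.\tag{8}$$

Indeed, $|G_0|\le3\varepsilon/8$ at one end of the segment $[a,\hat a]$. If $\mu\operatorname{Lip}(G_0)\le\varepsilon/8$, then $|G_0|\le\varepsilon/2$ on the whole segment. Differentiation gives

$$DG_0\,h=\frac{h_1}{\eta}\big(\varepsilon e^{\mathrm i\pi/4}-\mathrm iG_0\big)+\omega\,DF\,h.$$

Since $1/\sqrt2-1/2>1/5$, the real and imaginary parts of this expression are at least

$$\frac{\varepsilon h_1}{5\eta}-2\Lambda h_1=2h_1\ge|h|.$$

Integrating along the segment and using $\operatorname{Lip}(G-G_0)\le1$ proves (8).

*Step 2: choosing directions.* Let $\sigma,\sigma'$ be simplices of $A$, possibly equal, with a common face of dimension at least two. Their direction spaces are graphs of linear maps $M_\sigma,M_{\sigma'}$ defined on subspaces of $\mathbb R^p$. The map $M_\sigma-M_{\sigma'}$, on the intersection of these subspaces, has a kernel of dimension at least two. Its range $V_{\sigma\sigma'}\subset\mathbb R^q$ therefore has dimension at most $p-2=q-d$. Measuring from a point of the common face, we see that

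$$(x,z)\in\sigma,\quad(x,z')\in\sigma'\quad\Longrightarrow\quad z-z'\in V_{\sigma\sigma'}.\tag{9}$$

There are finitely many such pairs of simplices. So we can choose a linear isometry $\iota:\mathbb R^d\to\mathbb R^q$ whose range meets each $V_{\sigma\sigma'}$ only at $0$.

*Step 3: the new set.* With $T$ from Lemma 1 and $\lambda>0$, define

$$\tilde A=\{(a,s):a\in A,\ s\in T(G(a)/r)\},\qquad\Phi(a,s)=a+(0,\lambda\iota s),\qquad A'=\Phi(\tilde A).$$

By Lemma 1(a), $\tilde A$ is a finite union of polytopes on each of which $z$ and $s$ are affine functions of $x$. Hence $A'$ is a nonvertical polyhedron. It has a point over every point of $Q$, and its Hausdorff distance from $A$ is at most $\lambda$.

The map $\Phi$ is injective on $\tilde A$ for all small $\lambda$. Suppose otherwise. Then along a sequence $\lambda\to0$ there are distinct pairs $(a,s),(a',s')$ with the same image. Necessarily $s\ne s'$, and we may assume $s\ne0$, so that $|G(a)|\le r$. Moreover,

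$$0\ne a-a'=(0,\lambda\iota(s'-s))\to0.$$

Along a subsequence, $a$ and $a'$ lie in fixed simplices $\sigma$ and $\sigma'$ and converge to a common point at which $|G|\le r$. That point is not in the $1$-skeleton, so $\sigma\cap\sigma'$ has dimension at least two. Now (9) contradicts the choice of $\iota$.

As $\tilde A$ is compact, $\Phi:\tilde A\to A'$ is a homeomorphism for small $\lambda$.

*Step 4: lifting.* Let $(a,s)\in\tilde A$ with $a=(x,z)$, and let $\hat x\in(x+C)\cap\operatorname{int}Q$. Take $\hat a\in A$ over $\hat x$ as in Definition 2, and put $h=\hat a-a$. Then $|h|\le\sqrt2\,|\hat x-x|$. We claim that

$$\operatorname{dist}\big(s,T(G(\hat a)/r)\big)\le c|h|,\qquad c=\max\{2/\mu,\ \ell\operatorname{Lip}(G)/r\}.$$

For $d=2$ this is Lemma 1(b). For $d=1$, the definition of $C$ gives $|h|\le2h_1$, and there are three cases.

- If $|h|>\mu$, the claim holds because the values of $T$ lie in the unit ball.
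- If $|G|>r$ at both $a$ and $\hat a$, then both values of $T$ are $\{0\}$.
- Otherwise (8) allows us to apply Lemma 1(b).

Hence $A'$ has lifting constant $L+\sqrt2\,c\lambda$. Since $c$ does not depend on $\lambda$, this is at most $L+\varepsilon$ for small $\lambda$.

*Step 5: the nonvanishing map.* Define

$$F'(\Phi(a,s))=\frac{r\,\psi(G(a)/r,s)}{\omega(a)}.$$

This is well defined and continuous by Step 3, and it never vanishes. By Lemma 1(c),

$$|F'(\Phi(a,s))-F(a)|\le2r+\varepsilon/8+\varepsilon\le13\varepsilon/8.$$

For small $\lambda$ we also have $|F(\Phi(a,s))-F(a)|\le\varepsilon/4$ on $\tilde A$. This completes the proof. ∎

### 5.3 Proof of Theorem 4

*The limit set.* Fix $L\in(0,1]$. Let $F_1,F_2,\dots$ list the polynomial maps $\mathbb R^n\to\mathbb R^2$ with rational coefficients, each infinitely often. Start with $A_0=Q\times\{0\}$, which has lifting constant $0$. Given $A_{k-1}$ and positive numbers $\theta_1,\dots,\theta_{k-1}$, apply Lemma 2 with $F_k$ and

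$$\varepsilon_k=2^{-k}\min\{L,\theta_1,\dots,\theta_{k-1}\}.$$

We obtain a set $A_k$ with lifting constant $\varepsilon_1+\dots+\varepsilon_k\le L$, and a map $F_k'$. Extend $F'_k$ continuously to $\mathbb R^n$. Choose $\theta_k>0$ so that

$$F_k'\ne0\quad\text{and}\quad|F_k'-F_k|<2\varepsilon_k\tag{10}$$

on the closed $\theta_k$-neighborhood of $A_k$.

The sets $A_k$ converge in the Hausdorff metric to a compact set $A_\infty$, on which $|z|\le L$. Since $\sum_{j>k}\varepsilon_j\le\theta_k$, property (10) holds on $A_\infty$ for every $k$. The Weierstrass theorem and Proposition 1(d) give $\dim_TA_\infty\le1$.

By compactness, $A_\infty$ has a point over every point of $Q$. It also has lifting constant $L$. To see this, approximate $(x,z)\in A_\infty$ by $(x_k,z_k)\in A_k$. For large $k$ the point $x_k+(\hat x-x)$ lies in $\operatorname{int}Q$. Take a lift over it and pass to a convergent subsequence.

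Let $v=(v_x,v_z)$ be a Fréchet normal to $A_\infty$ at a point over $x\in\operatorname{int}Q$. Testing it against lifts over $x+\tau\xi$ as $\tau\downarrow0$ gives

$$\langle v_x,\xi\rangle\le L|\xi|\,|v_z|\quad\text{for all }\xi\in C.\tag{11}$$

This inequality passes to limiting normals.

*Part (i), $n$ even.* Let $A$ be a translate of $A_\infty$ in the $z$-direction that contains $0$. Let $B$ be its image under $(x,z)\mapsto(z,x)$. For unit normals $v\in N_A(0)$ and $w\in N_B(0)$, inequality (11) gives $|v_x|\le L$ and $|w_z|\le L$. Hence $-\langle v,w\rangle\le2L$.

*Part (i), $n$ odd.* Write points as $(t,y,z)\in\mathbb R\times\mathbb R^q\times\mathbb R^q$. Then (11) gives $v_t+|v_y|\le\sqrt2L|v_z|$. Put $\kappa=\sqrt L$. Translate $A_\infty$ as before, and let $A$ be the image of the translate under $(t,y,z)\mapsto(\kappa t,y,z)$. Unit normals $v\in N_A(0)$ satisfy $\kappa v_t+|v_y|\le\sqrt2\kappa^2$, and so

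$$v_t\le2\kappa,\qquad|v_y|\le3\kappa.$$

Let $B$ be the image of $A$ under the exchange of $y$ and $z$. Its unit normals at $0$ satisfy $w_t\le2\kappa$ and $|w_z|\le3\kappa$. If $v_tw_t<0$, then one factor lies in $(0,2\kappa]$ and the other in $[-1,0)$. Therefore

$$-\langle v,w\rangle\le2\kappa+3\kappa+3\kappa=8\sqrt L.$$

In both cases $L=(\alpha/8)^2$ gives the required inequality. The dimensions are exactly one by Theorem 3(ii).

*Part (ii).* Put $A=\{(x,|x|^2z):(x,z)\in A_\infty\}$. This is the union of $\{0\}$ and countably many compact sets homeomorphic to subsets of $A_\infty$. So $\dim_TA\le1$ by Proposition 1(d).

The images of the lifts used for (11) show that a Fréchet normal to $A$ over $x\in\operatorname{int}Q$ satisfies

$$|v_x|\le L(|x|^2+2|x|)\,|v_z|.$$

Hence $N_A(0)\subset\{0\}\times\mathbb R^q$. Conversely, $|z|\le L|x|^2$ on $A$, so every vector in $\{0\}\times\mathbb R^q$ is a Fréchet normal at $0$. Take for $B$ the image of $A$ under $(x,z)\mapsto(z,x)$. Again both dimensions equal one by Theorem 3(ii). ∎

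**Remark 5 (set-valued mappings and earlier constructions).** For even $n$, the set $A_\infty$ is the graph of a mapping $Q\rightrightarrows\mathbb R^p$ that is $L$-Lipschitz in the Hausdorff metric. Its projection onto $Q$ is thus a Lipschitz quotient map, in the sense of [2], that raises topological dimension from $1$ to $p$. Dimension-raising maps that are merely continuous and open are classical; see Kolmogorov [10] and Wilson [19]. Lemma 1 is modeled on the familiar continuous set-valued mappings without continuous selections [1, Chapter 1]. The rapidly rotating factor in Lemma 2 is borrowed from Nash [15]. △

**Remark 6 (Clarke regularity).** Theorems 3(i) and 4(ii) separate Clarke regularity from $(\varepsilon,\delta)$-regularity. The implication from the first to the second stated in [12, Proposition 4] is valid when the normals in (4) are taken only at $\bar x$. With normals at nearby points it fails for every $\varepsilon<1$, as the union of a parabola and its tangent line already shows. △

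## 6 Conclusion

Transversality of closed sets retains the classical dimension inequality in the sense of measure, including its integer character, without any assumption on the individual sets. The topological inequality holds under elemental regularity, but fails without it in every dimension above two.

We do not know whether the bound $\varepsilon<1/\sqrt n$ in Theorem 3 is needed. Inequality (4) is void for $\varepsilon=1$, so Theorem 4 leaves one natural question: does every $\varepsilon<1$ suffice?
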